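\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\QQ{\mathbb{Q}}
\def\bigO{\mathcal{O}}
\def\FF{\mathcal{F}}
\def\um{\underline{\mu}}

\title[Symmetric proportional division takes $\Theta(n^2)$ queries]{When nobody is first:\\ deterministic symmetric proportional cake cutting takes $\Theta(n^2)$ queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A cake cutting algorithm is \emph{symmetric} if reordering the players changes nobody's value, and \emph{aristotelian} if players with the same measure get the same value. We consider deterministic algorithms which share the whole cake in the Robertson-Webb model. Ch\`eze showed that each of these properties can be combined with proportionality using $\bigO(n^3)$ queries.\\
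We determine both complexities. We give a symmetric and proportional algorithm with $\bigO(n^2)$ queries. We prove that $\Omega(n^2)$ queries are necessary for algorithms which cut only at points occurring in queries or answers, and also for Borel algorithms which may cut anywhere. For aristotelian and proportional division we obtain the optimal bound $\bigO(n\log n)$. Thus symmetry is strictly more expensive than the equal treatment of equals.\\
We also show that an envy-free algorithm can be made symmetric by multiplying its number of queries by $n$, where the known factor was $n!$.
\end{abstract}

\maketitle

\section*{Introduction}

Cake cutting asks how to share a divisible good between people who value its parts differently. Its mathematical study goes back to Steinhaus \cite{Steinhaus}; see \cite{RW} for an introduction. The cake is $X=[0,1]$, and each of the $n$ players has a non-atomic probability measure $\mu_i$ on $X$. A \emph{division} is a partition $X=X_1\sqcup\dots\sqcup X_n$ of the whole cake into finite unions of intervals, where we ignore the ownership of endpoints. It is \emph{proportional} if $\mu_i(X_i)\ge 1/n$ for all $i$, and \emph{envy-free} if $\mu_i(X_i)\ge\mu_i(X_j)$ for all $i,j$.

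In the Robertson-Webb model \cite{RW,WS}, an algorithm learns about the measures through two queries:
\begin{enumerate}
\item $eval_i(x,y)$ returns $\mu_i([x,y])$;
\item $cut_i(x,a)$ returns the smallest $y\geq x$ with $\mu_i([x,y])=a$, or $\infty$ if there is none.
\end{enumerate}
Its complexity is the number of queries in the worst case. All algorithms in this article are deterministic: the next query, or the output, is a function of the previous answers.

We call an algorithm \emph{standard} if the endpoints of its output intervals are $0$, $1$, or points which occurred in a query or an answer. This holds in the usual formalizations of the model \cite{WS,BN}. As in \cite{FH}, one can also let the algorithm choose any finite number of endpoints for free. We call such an algorithm \emph{Borel} if its next query, its decision to stop and its output are Borel functions of the previous answers.\\

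Proportional division has complexity $\Theta(n\log n)$, by the algorithm of Even and Paz \cite{EvenPaz} and the lower bound of Edmonds and Pruhs \cite{EP}. For envy-free division, a finite algorithm was found by Brams and Taylor \cite{BT}, a bounded one by Aziz and Mackenzie \cite{AM}, and a single-exponential one by Ye and Bai \cite{YB}. A recent preprint of Aziz \cite{Aziz} gives an algorithm with $\bigO(n^6\log n)$ queries.

An algorithm receives the players as a list $\um=[\mu_1,\dots,\mu_n]$, and some places in the list may be better than others. In ``Cut and Choose'', for instance, only the chooser can get more than $1/2$. Write $\FF(\um,i)$ for the share which the algorithm $\FF$ gives to the $i$-th player of the list. For a permutation $\sigma$, write $\um^\sigma=[\mu_{\sigma(1)},\dots,\mu_{\sigma(n)}]$.

\begin{Def}[\cite{MO,Cheze}]
The algorithm $\FF$ is \emph{symmetric} if, for all $\um$, $\sigma$ and $i$,
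$$\mu_i\big(\FF(\um,i)\big)=\mu_i\big(\FF(\um^\sigma,\sigma^{-1}(i))\big).$$
It is \emph{aristotelian} if $\mu_i\big(\FF(\um,i)\big)=\mu_j\big(\FF(\um,j)\big)$ whenever $\mu_i=\mu_j$.
\end{Def}

Taking a transposition for $\sigma$ shows that symmetric algorithms are aristotelian.

Symmetry was introduced by Manabe and Okamoto \cite{MO} under the name of meta-envy-freeness. Ch\`eze \cite{Cheze} proved that symmetric and envy-free algorithms exist for every $n$, by running an envy-free algorithm on all $n!$ orders. He also gave a symmetric proportional algorithm and an aristotelian proportional algorithm, each with $\bigO(n^3)$ queries.

Aigner-Horev and Segal-Halevi \cite[Theorem 1.7]{AS} then made the running time of the symmetric proportional algorithm polynomial. They keep its recursion, in which a call with $k$ players costs about $k^2$ queries and may serve a single player. (The count $\bigO(n^2)$ in their Remark 4.2 concerns the lone divider method, which is not symmetric.) To our knowledge, the complexities of both proportional problems were only known to lie between $n\log n$ and $n^3$. Our main result settles the symmetric one.

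\begin{Thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] There is a deterministic, standard, symmetric and proportional algorithm which uses at most $\frac43n^2+2n$ queries and divides the cake into at most $2n-1$ intervals.
\item[(b)] Let $n\ge6$. Every deterministic symmetric and proportional algorithm which shares the whole cake, and is standard or Borel, uses at least $n^2/81$ queries in the worst case.
\end{enumerate}
\end{Thm}

The conclusion of \cite{Cheze} asks whether the aristotelian problem needs as many queries as the symmetric one. It does not.

\begin{Thm}\label{thm:aristo}
There is a deterministic, standard, aristotelian and proportional algorithm which uses $\bigO(n\log n)$ queries.
\end{Thm}

This is optimal by \cite{EP}. Ch\`eze also asks whether the factor $n!$ in the envy-free case can be reduced. We reduce it to $n$, for all aristotelian algorithms at once.

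\begin{Thm}\label{thm:transfer}
Let $f$ be a deterministic aristotelian algorithm which uses at most $T(n)$ queries. There is a deterministic symmetric algorithm which uses at most $nT(n)$ queries and always returns the division computed by $f$ for some order of the players.
\end{Thm}

Together with \cite{Aziz}, this gives a symmetric and envy-free algorithm with $\bigO(n^7\log n)$ queries.\\

Several ingredients come from earlier work. Comparing marks lexicographically, and grouping the players who give the same answers, are ideas of \cite{Cheze}. Our two proportional algorithms are built on the Even-Paz algorithm and on the last diminisher method of Banach and Knaster \cite{Steinhaus}. In the lower bound, the use of generic answers is in the spirit of the impossibility proofs for exact and equitable division \cite{RW,PW}. The final count modulo a prime is the method introduced by Rivest and Vuillemin \cite{RV} for graph properties.

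\subsection*{Structure of the paper}
Section~\ref{sec:ef} proves Theorem~\ref{thm:transfer} and applies it to envy-free division. Section~\ref{sec:prop} gives the aristotelian algorithm of Theorem~\ref{thm:aristo} and then the symmetric algorithm of Theorem~\ref{thm:main}(a). Section~\ref{sec:lower} proves Theorem~\ref{thm:main}(b). Section~\ref{sec:conclusion} lists some open questions.

\section{A symmetric and envy-free algorithm without the factor $n!$}\label{sec:ef}

\subsection{Words and seats}
We are going to let the answers of the players determine their order. Each player holds a \emph{word}, which is empty at the start. In each round, every word is extended by one letter of $[0,1]\cup\{\infty\}$. This letter is the player's answer, or $\infty$ if the player is not questioned.

\begin{Def}
Sort the current words lexicographically, with repetitions. The $j$-th word of this list is the \emph{word of seat $j$}. A \emph{seating} is a bijection $\sigma$ from seats to players such that, for all $j$, player $\sigma(j)$ holds the word of seat $j$.
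\end{Def}

\begin{Lem}\label{lem:seats}
\leavevmode
\begin{enumerate}
\item[(i)] A seating at some time is a seating at all earlier times. In particular, a player who holds the word of seat $j$ has held the word of seat $j$ at all earlier times.
\item[(ii)] Suppose that each new letter of a player is determined by that player's measure, that player's current word and the current sorted list. Then, after each round, the sorted list and the word of each player are independent of the order of the input.
\end{enumerate}
\end{Lem}

\begin{proof}
Truncating words of equal length preserves weak lexicographic inequalities, which gives (i). Statement (ii) follows by induction on the number of rounds.
\end{proof}

\subsection{The algorithm}
We run $f$ with the seats as its players, and decide who sits where only at the end.\\

\noindent\texttt{Symmetrize}\\
\textsf{Inputs:} $\um=[\mu_1,\dots,\mu_n]$ and a deterministic aristotelian algorithm $f$.\\
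\textsf{Output:} A division of $X$.
\begin{enumerate}
\item Start $f$. Whenever $f$ addresses a query to its $j$-th player, play the following round:
\begin{enumerate}
\item put this query to all players who hold the word of seat $j$;
\item extend all words and sort them again;
\item return to $f$ the last letter of the new word of seat $j$.
\end{enumerate}
\item When $f$ outputs $Z_1,\dots,Z_n$, take a seating $\sigma$ (break ties by index) and give $Z_j$ to player $\sigma(j)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $\sigma$ be a seating after any number of rounds. By Lemma~\ref{lem:seats}(i), each query addressed so far to seat $j$ was put to player $\sigma(j)$, and $f$ received the answer of this player. The simulation is therefore the run of $f$ on $\um^\sigma$. It has at most $T(n)$ rounds, each with at most $n$ queries, and it returns the division computed by $f$ for the final seating.

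The sorted list determines all answers given to $f$, so Lemma~\ref{lem:seats}(ii) applies. Hence $Z_1,\dots,Z_n$ are independent of the order of the input. For each player $i$, so is the set $J$ of seats whose final word is the word of $i$. This player receives some $Z_j$ with $j\in J$. It remains to show that $\mu_i(Z_j)$ is the same for all $j\in J$.

In the list $\um^\sigma$, replace the measure in every position $j\in J$ by $\mu_i$. Each query addressed to a seat of $J$ was put to $i$, and $f$ received the same answer as $i$ gave. Thus $f$ has the same run and the same output on the new list. Since $f$ is aristotelian, $\mu_i(Z_j)=\mu_i(Z_{j'})$ for all $j,j'\in J$.
\end{proof}

\subsection{The complexity of symmetric and envy-free division}
An envy-free algorithm is aristotelian, because two players with the same measure must not envy each other. Aziz \cite[Theorem 1 and Appendix H]{Aziz} gives a deterministic algorithm which computes an envy-free division of the whole cake, for arbitrary non-atomic measures, with $\bigO(n^6\log n)$ queries. Taking this algorithm as $f$, we get the following statement. It is the only one in this article which depends on \cite{Aziz}.

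\begin{Cor}
There is a deterministic symmetric and envy-free algorithm which uses $\bigO(n^7\log n)$ queries.
\end{Cor}

\section{Optimal aristotelian and symmetric proportional algorithms}\label{sec:prop}

The two algorithms of this section follow the same plan. First, every player receives a piece worth \emph{exactly} $1/n$. Proportionality is then secured, and the leftover may go to any group of players. Whenever the answers split the current group, we keep only a smallest part. The group is therefore halved at each step.

\subsection{An aristotelian and proportional algorithm}
We use the following fact \cite{EvenPaz}. With ties broken by index, the Even-Paz algorithm is deterministic and standard, uses $\bigO(n\log n)$ queries, and returns a proportional division in which every share is an interval.\\

\noindent\texttt{AristoHalving}\\
\textsf{Input:} $\um=[\mu_1,\dots,\mu_n]$.\\
\textsf{Output:} A division of $X$.
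\begin{enumerate}
\item\label{a1} Run the Even-Paz algorithm, and let $[x_i,y_i]$ be the interval of player $i$. Set $c_i:=cut_i(x_i,1/n)$ and give $[x_i,c_i]$ to $i$. Set $R:=\bigcup_i[c_i,y_i]$ and $C:=\{1,\dots,n\}$.
\item\label{a2} Set $s:=|C|$ and $r:=\min C$. Player $r$ evaluates the $n$ intervals of $R$. Then, with at most $s-1$ cut queries, $r$ splits $R$ from left to right into parts $(R_i)_{i\in C}$ with $\mu_r(R_i)=\mu_r(R)/s$.\\
\%\emph{These parts consist of at most $n+s-1$ intervals in total, and their values for $\mu_r$ are known.}\%
\item\label{a3} Each $i\in C$ evaluates the intervals of $R_i$. If all answers agree with $\mu_r$, give $R_i$ to $i$ for each $i\in C$, and stop.
\item\label{a4} Otherwise, let $I$ be the leftmost interval on which an answer disagrees with $\mu_r$. All players of $C$ evaluate $I$. Group them by their answers and replace $C$ by a smallest group, breaking ties by the smaller answer. Return to Step~\ref{a2}.
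\end{enumerate}

\begin{Prop}\label{prop:a-correct}
\texttt{AristoHalving} terminates, and is proportional and aristotelian.
\end{Prop}

\begin{proof}
In Step~\ref{a4} there are at least two groups, so $|C|$ is at least halved. If $|C|=1$, the test of Step~\ref{a3} succeeds. Thus the algorithm stops, and it has then allocated the whole cake. Step~\ref{a1} ensures proportionality.

At the end, each player of $C$ has value $1/n+\mu_r(R)/s$, and each other player has value $1/n$. Step~\ref{a4} never separates two players with the same measure. They are therefore both in $C$ or both outside $C$, and they get the same value.
\end{proof}

\begin{Prop}\label{prop:a-cost}
\texttt{AristoHalving} uses $\bigO(n\log n)$ queries.
\end{Prop}

\begin{proof}
Step~\ref{a1} uses $\bigO(n\log n)$ queries. One pass through Steps~\ref{a2}--\ref{a4} uses at most
$$n+(s-1)+(n+s-1)+s\le 5n$$
queries, and there are at most $1+\log_2n$ passes.
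\end{proof}

The algorithm is standard by construction, so these two propositions prove Theorem~\ref{thm:aristo}.

\subsection{A symmetric and proportional algorithm}
In \texttt{AristoHalving}, the leftover and its recipients may depend on the order of the players. To remove this dependence, we run the last diminisher method on the seats. The last seat also has to cut, so the leftover is an interval at the right end of the cake.\\

\noindent\texttt{SymHalving}\\
\textsf{Inputs:} A set $C$ of $s\geq1$ players and a point $z\in[0,1]$.\\
\textsf{Output:} A division of $[z,1]$ between the players of $C$.
\begin{enumerate}
\item If $s=1$, give $[z,1]$ to the only player and stop.
\item For $i\in C$, set $\tau_i:=eval_i(z,1)/s$. Start with empty words and $s$ free seats. Set $z_0:=z$.
\item\label{s3} For $t$ from $1$ to $s$, play the following round:
\begin{enumerate}
\item ask $cut_i(z_{t-1},\tau_i)$ of each player $i$ who holds the word of a free seat;
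\item extend all words and sort them again;
\item let $z_t$ be the smallest last letter among the words of the free seats, and let $j_t$ be the first free seat with this last letter;
\item reserve $[z_{t-1},z_t]$ for seat $j_t$, which is no longer free.
\end{enumerate}
\item\label{s4} Take a seating $\sigma$ (break ties by index). For each $t$, give $[z_{t-1},z_t]$ to player $\sigma(j_t)$.
\item\label{s5} If all words are equal, give $[z_s,1]$ to player $\sigma(j_s)$ and stop.
\item\label{s6} Otherwise, take the lexicographically smallest of the least frequent words in the list. Let $C'$ be the set of its holders. Call \texttt{SymHalving}$(C',z_s)$.
\end{enumerate}

\begin{Lem}\label{lem:exact}
All cut queries of Step~\ref{s3} have finite answers. In Step~\ref{s4}, each player $i\in C$ receives an interval of value exactly $\tau_i$. If all words are equal, then $\mu_i([z_s,1])=0$ for all $i\in C$.
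\end{Lem}

\begin{proof}
We prove the first claim by induction on $t$. A player $i$ who is questioned in round $t$ holds the word of a free seat $j$. This seat was free in every round $r<t$. By Lemma~\ref{lem:seats}(i), player $i$ was questioned in round $r$, and the answer was the $r$-th letter of seat $j$. This letter is at least $z_r$, so $\mu_i([z_{r-1},z_r])\le\tau_i$. Therefore
$$\mu_i([z_{t-1},1])\ge s\tau_i-(t-1)\tau_i\ge\tau_i,$$
and the answer of $i$ is finite. The new word of a free seat extends its old word, so its last letter is one of these answers. Hence $z_{t-1}\le z_t\le1$.

By Lemma~\ref{lem:seats}(i) again, player $\sigma(j_t)$ was questioned in round $t$ and answered $z_t$. This gives the second claim. If all words are equal, every player $i$ answered $z_t$ in round $t$, for all $t$. Then $\mu_i([z,z_s])=s\tau_i=\mu_i([z,1])$, which gives the third claim.
\end{proof}

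\begin{Prop}
\texttt{SymHalving}$(\{1,\dots,n\},0)$ terminates, and is proportional and symmetric.
\end{Prop}

\begin{proof}
In Step~\ref{s6} we have $1\le|C'|\le s/2$. Thus the algorithm terminates, and its last call allocates all that remains. By Lemma~\ref{lem:exact}, the first call gives the value $1/n$ to every player, so the division is proportional.

We show by induction on $s$ that, for every $z$, the values obtained from \texttt{SymHalving}$(C,z)$ are independent of the order of $C$. The case $s=1$ is clear. For $s\ge2$, the sorted list of words determines the points $z_t$ and the seats $j_t$ chosen so far, and $\tau_i$ depends only on $\mu_i$, $z$ and $s$. So Lemma~\ref{lem:seats}(ii) applies. It shows that $z_s$, the outcome of the test in Step~\ref{s5}, and the set of players $C'$ are independent of the order.

By Lemma~\ref{lem:exact}, player $i$ gains $\tau_i$ in Step~\ref{s4} and no value in Step~\ref{s5}. The gain in Step~\ref{s6} is zero if $i\notin C'$. If $i\in C'$, it is independent of the order by induction.
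\end{proof}

\begin{Prop}
\texttt{SymHalving}$(\{1,\dots,n\},0)$ uses at most $\frac43n^2+2n$ queries and produces at most $2n-1$ intervals.
\end{Prop}

\begin{proof}
Apart from its recursive call, a call with $s$ players uses at most $s^2+s$ queries and produces at most $s$ intervals, since Step~\ref{s5} only extends the last one. At depth $l\ge0$ we have $s\le n/2^l$. Summing over the finitely many calls gives $\sum s^2<\frac43n^2$ and $\sum s<2n$.
\end{proof}

The algorithm is standard by construction, so Theorem~\ref{thm:main}(a) is proved.

\begin{Rem}
In each round it suffices to sort the new letters inside each group of equal words. The algorithm therefore needs only $\bigO(n^2\log n)$ arithmetic operations and comparisons.
\end{Rem}

\section{A quadratic lower bound for symmetric algorithms}\label{sec:lower}

Theorem~\ref{thm:main}(b) is the case $\alpha=1$ of the following result.

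\begin{Thm}\label{thm:lower}
Let $n\ge6$ and $0<\alpha\le1$. Let $\FF$ be a deterministic symmetric algorithm for $n$ players which is standard or Borel. Suppose that $\FF$ always shares the whole cake, gives each player a value at least $\alpha/n$, and uses at most $T$ queries. Then $T\ge\alpha n^2/81$.
\end{Thm}

We fix such an algorithm for the whole section. The idea is to split the players into a crowd of $p$ players, with $p$ prime, and $m$ specialists. Each specialist cares mostly about one block of the cake. This forces the part given to the crowd to have boundaries in many blocks. In each block, each member of the crowd uses one of two measures, so an input is described by a matrix of bits. We construct a set of matrices which can be recognized by reading $6T$ bits. Symmetry then shows that recognizing it requires $\Omega(\alpha n^2)$ bits.

\subsection{A family of inputs}
By Bertrand's postulate there is a prime $p$ with $n/3<p\le2n/3$. In particular $p\ge3$. Set $m=n-p$. The points $k/m$, for $0\le k\le m$, form the \emph{grid}. The \emph{blocks} are the intervals $B_k=[(k-1)/m,k/m]$, for $1\le k\le m$.

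A \emph{curve} is an increasing homeomorphism of $[0,1]$. We identify it with the measure of which it is the distribution function. Fix reference curves $\bar U^0,\bar U^1,\bar G_1,\dots,\bar G_m$ as follows. Both $\bar U^0$ and $\bar U^1$ are the identity. The curve $\bar G_k$ is affine on each block, is rational on the grid, and gives a mass greater than $1-\alpha/n$ to $B_k$.

\begin{Def}
A \emph{system} is a labelled family of curves $U^0,U^1,G_1,\dots,G_m$ which agree on the grid with the corresponding reference curves.
\end{Def}

Consider a system. For $b\in\{0,1\}^m$, let $U_b$ be the curve equal to $U^{b_k}$ on $B_k$ for each $k$. For a matrix $M\in\{0,1\}^{p\times m}$ with rows $M_1,\dots,M_p$, set
$$\um(M)=[U_{M_1},\dots,U_{M_p},G_1,\dots,G_m].$$
The first $p$ players are the \emph{crowd} and the others are the \emph{specialists}. Let $v_i(M)$ be the value which $\FF$ gives to player $i$ on this input, and let $W(M)=\sum_{i=1}^nv_i(M)$. We write $D(b)$ for the matrix all of whose rows equal $b$. Thus $D(0)$ is the zero matrix.\\

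A \emph{knot} is a pair $(H,x)$, where $H$ is one of the $m+2$ labelled curves and $x\in[0,1]$. Its \emph{abscissa} is $x$ and its \emph{ordinate} is $H(x)$. A \emph{direct lookup} takes $H$ and $x$ and returns $H(x)$. An \emph{inverse lookup} takes $H$ and $u$ and returns $x=H^{-1}(u)$. In both cases the lookup \emph{reveals} the knot $(H,x)$. The knots on the grid count as revealed from the start. A lookup is \emph{new} if its knot has not been revealed before.

A query $eval_i(x,y)$ is answered by two direct lookups. A query $cut_i(x,a)$ is answered by a direct lookup at $x$, with result $u$, followed by an inverse lookup at $u+a$ if $u+a\le1$. The curves $U^0$ and $U^1$ map each block onto itself. So, for a member $i$ of the crowd, a lookup of either kind with argument in $B_k$ is a lookup on $U^{M_{ik}}$. We deduce:

\begin{Rem}\label{rem:sim}
The run of $\FF$ on $\um(M)$ can be simulated with at most $2T$ lookups, while reading at most $2T$ entries of $M$. Let $P(M)$ be the set of abscissae of these lookups. It has at most $2T$ elements and contains every point of the cake occurring in a query or an answer.
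\end{Rem}

A \emph{boundary} of the output is a point $x$ outside the grid such that the owner $\ell(x)$ of the cake just left of $x$ differs from the owner $r(x)$ just right of $x$. We say that these two players \emph{touch} $x$. For $x$ in the interior of $B_k$, let $H_{i,x}$ be the curve used by player $i$ at $x$. It is $U^{M_{ik}}$ if $i\le p$, and $G_{i-p}$ otherwise. Adding the values of the intervals of player $i$, we get
\begin{equation}\label{eq:value}
v_i(M)=q_i+\sum_{x:\ \ell(x)=i}H_{i,x}(x)-\sum_{x:\ r(x)=i}H_{i,x}(x),
\end{equation}
where the sums run over boundaries. The number $q_i$ collects the endpoints on the grid. It is rational and is determined by the output alone.

The \emph{audit} of $M$ is the following finite sequence of lookups. First simulate $\FF$ on $\um(M)$. Then, for each boundary $x$ from left to right, look up $H_{\ell(x),x}(x)$ and $H_{r(x),x}(x)$ directly. The audit reveals all the knots which appear in \eqref{eq:value}.

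\subsection{Generic systems}
We now choose the curves so that there are no accidental equalities between values.

\begin{Def}
A sequence of lookups is \emph{generic} if the following two conditions hold.
\begin{enumerate}
\item Each new direct lookup returns a number outside the $\QQ$-linear span of all ordinates revealed before it.
\item Each new inverse lookup returns a point different from all abscissae revealed before it.
\end{enumerate}
In both conditions, the earlier knots of all $m+2$ curves are taken into account.
\end{Def}

\begin{Lem}\label{lem:last}
Consider a finite generic sequence of lookups. Attach integers $d(H,x)$, not all zero, to the revealed knots outside the grid, and suppose that
$$\sum d(H,x)H(x)\in\QQ.$$
Among the knots with a nonzero coefficient, take the last one to be revealed. Then it was revealed by a new inverse lookup, and no other knot with a nonzero coefficient has the same abscissa.
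\end{Lem}

\begin{proof}
The number $1$ is an ordinate on the grid. The relation therefore puts the ordinate of this knot in the $\QQ$-span of the earlier ordinates. By the first condition, the new lookup which revealed it was an inverse one. By the second condition, its abscissa differs from those of all earlier knots.
\end{proof}

\begin{Lem}\label{lem:system}
There is a system with the following two properties.
\begin{enumerate}
\item[(G1)] For each $b\in\{0,1\}^m$, some finite generic sequence reveals all the knots of the audits of $D(0)$ and $D(b)$.
\item[(G2)] For each $M$ with $v_1(M)=\dots=v_p(M)$, every boundary touched by a member of the crowd belongs to $P(M)$.
\end{enumerate}
\end{Lem}

\begin{proof}
\emph{Suppose first that $\FF$ is standard.} Then all boundaries belong to $P(M)$, so every system satisfies (G2).

To obtain (G1), we perform the audits of the $2^m$ matrices $D(b)$ one after another, and build the curves as we go. At the start, only the knots on the grid are fixed. A lookup whose result is already fixed receives this result. Any other direct lookup on $H$ has its argument strictly between the abscissae of two consecutive revealed knots of $H$. We choose its result strictly between their ordinates, and outside the countable set forbidden by genericity. Likewise, for any other inverse lookup, we choose the result strictly between the two relevant abscissae, and outside the finite forbidden set.

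At every moment, piecewise affine interpolation of the revealed knots gives a system which is consistent with all results so far. Hence each simulated run is a run of $\FF$ on a valid input, and it ends after at most $T$ queries. After the last audit, we fix the system by interpolation. The whole sequence is generic, which gives (G1).\\

\emph{Suppose now that $\FF$ is Borel.} We choose the system at random. Let $I_1,I_2,\dots$ enumerate the open subintervals of $[0,1]$ which have rational endpoints and contain no grid point. Let $\Lambda_t(x)$ be the distance from $x$ to the complement of $I_t$. Take $\eta>0$ such that all slopes of all reference curves are at least $2\eta$. For each of the $m+2$ labels, set
$$H=\bar H+\eta\sum_{t\ge1}2^{-t}\xi_{H,t}\Lambda_t,$$
where the $\xi_{H,t}$ are independent and uniform on $[0,1]$. The perturbation is $\eta$-Lipschitz and vanishes on the grid, so we always obtain a system. The result of a lookup is jointly continuous in its argument and the variables $\xi_{H,t}$.

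Consider a procedure which chooses each lookup as a Borel function of the earlier results. We claim that its sequence of lookups is almost surely generic. Let $E(s,H,t)$ be the following Borel event:
\begin{itemize}
\item[-] the $s$-th lookup is a new lookup on $H$ and violates genericity;
\item[-] its abscissa lies in $I_t$;
\item[-] no knot of $H$ revealed earlier has its abscissa in $I_t$.
\end{itemize}
Every violation belongs to one of these countably many events. By Fubini's theorem, it suffices to show that $E(s,H,t)$ occurs for only countably many values of $\xi=\xi_{H,t}$ when all other variables are fixed.

Suppose that it occurs for one value of $\xi$. The function $\Lambda_t$ vanishes at the abscissae of the earlier knots of $H$. Hence the first $s-1$ lookups, direct or inverse, have the same results for every $\xi$, and the $s$-th request is the same too. If it is a direct lookup at $x\in I_t$, then $H(x)$ is a nonconstant affine function of $\xi$. It lies in the fixed countable forbidden set for only countably many $\xi$. If it is an inverse lookup at $u$, then the event requires $H(x')=u$ for one of the finitely many earlier abscissae $x'\in I_t$. Each of these equations has at most one solution $\xi$. This proves the claim.

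Apply the claim to the finitely many procedures ``audit $D(0)$, then audit $D(b)$'' and ``audit $M$''. Fix a system for which all of them are generic. Then (G1) holds.

For (G2), suppose that $v_1(M)=\dots=v_p(M)$ and that a member $i$ of the crowd touches a boundary $x\notin P(M)$. As $p\ge3$, some member $i'$ of the crowd does not touch $x$. By \eqref{eq:value}, the equality $v_i(M)-v_{i'}(M)=0$ is a relation as in Lemma~\ref{lem:last}, in which the knot $(H_{i,x},x)$ has coefficient $\pm1$. Since $x\notin P(M)$, the audit of $M$ reveals this knot after the simulation has ended. From then on all lookups are direct. So the last knot with a nonzero coefficient is revealed by a direct lookup, which contradicts Lemma~\ref{lem:last}.
\end{proof}

From now on we fix a system given by Lemma~\ref{lem:system}. Let $K$ be the set of indices $k$ such that, on the input $\um(D(0))$, the crowd receives a part of $B_k$ of positive length.

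\begin{Lem}\label{lem:rigid}
We have $|K|\ge\alpha pm/n$. Moreover, $W(D(b))\ne W(D(0))$ whenever $b_k=1$ for some $k\in K$.
\end{Lem}

\begin{proof}
On the input $\um(D(0))$, all members of the crowd have the measure $U^0$. Together they receive a mass at least $p\alpha/n$, and each block has mass $1/m$. This gives the first claim.

Let $k\in K$ with $b_k=1$. The specialist with curve $G_k$ values the complement of $B_k$ at less than $\alpha/n$, and so receives a part of $B_k$ of positive length. For $D(0)$, the crowd does too. Since the whole cake is allocated, the output for $D(0)$ has a boundary $x$ inside $B_k$ with a member of the crowd on one side and a specialist on the other.

Sum \eqref{eq:value} over all players, for $D(0)$ and for $D(b)$, and subtract. We get
$$W(D(0))-W(D(b))=q+\sum d(H,y)H(y),$$
with $q\in\QQ$ and integers $d(H,y)$. Each boundary $y$ of either output contributes one term $+1$ and one term $-1$. Therefore
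\begin{equation}\label{eq:balance}
\sum_Hd(H,y)=0\quad\text{for every }y.
\end{equation}
In $\um(D(b))$ no player uses $U^0$ on $B_k$, so $d(U^0,x)=\pm1$. If $W(D(b))$ were equal to $W(D(0))$, then (G1) and Lemma~\ref{lem:last} would give an abscissa with exactly one nonzero coefficient. This contradicts \eqref{eq:balance}.
\end{proof}

\subsection{Counting modulo $p$}
Let $\mathcal{M}$ be the set of matrices in $\{0,1\}^{p\times m}$ whose columns outside $K$ are zero. It is a cube of dimension $p|K|$. Set
$$S=\big\{M\in\mathcal{M}\ :\ W(M)=W(D(0))\text{ and }v_1(M)=\dots=v_p(M)\big\}.$$
We write $|M|$ for the number of ones in $M$.

\begin{Lem}\label{lem:tree}
Membership in $S$ can be decided by adaptively reading at most $6T$ entries of $M\in\mathcal{M}$.
\end{Lem}

\begin{proof}
The system is fixed, so only $M$ is unknown. By Remark~\ref{rem:sim}, reading at most $2T$ entries gives the output of $\FF$ and the set $P(M)$. If a member of the crowd touches a boundary outside $P(M)$, then $M\notin S$ by (G2).

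Otherwise, the crowd touches at most $2T$ boundaries. For each of them, at most two entries tell us which curves the two adjacent players use there. At all other boundaries both players are specialists, and their curves are known. After at most $4T$ further entries, \eqref{eq:value} thus gives all the values $v_i(M)$.
\end{proof}

\begin{Lem}\label{lem:count}
We have $\sum_{M\in S}(-1)^{|M|}\equiv1\pmod p$.
\end{Lem}

\begin{proof}
The group $\mathbb{Z}/p\mathbb{Z}$ acts on $\mathcal{M}$ by cyclic shifts of the rows, and this action preserves $|M|$. A shift only reorders the list $\um(M)$. Since $\FF$ is symmetric, it permutes the values $v_1,\dots,v_p$ and leaves the values of the specialists unchanged. Hence $S$ is a union of orbits.

As $p$ is prime, each orbit has size $p$ or $1$. An orbit of size $p$ contributes $\pm p$ to the sum. The fixed points are the matrices $D(b)$ with $b$ supported in $K$. By Lemma~\ref{lem:rigid}, $D(b)\notin S$ if $b\ne0$. Finally, $D(0)\in S$ because $\FF$ is aristotelian, and this matrix contributes $1$.
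\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $6T<p|K|$. The accepting leaves of the decision tree of Lemma~\ref{lem:tree} partition $S$ into subcubes of $\mathcal{M}$, each with at least one unread entry. Flipping this entry shows that $(-1)^{|M|}$ sums to zero over each subcube. The sum over $S$ is then zero, which contradicts Lemma~\ref{lem:count}.

Set $\theta=p/n$. The function $\theta^2(1-\theta)$ is increasing on $[1/3,2/3]$. With Lemma~\ref{lem:rigid}, we get
$$6T\ge p|K|\ge\frac{\alpha p^2m}{n}=\alpha n^2\theta^2(1-\theta)\ge\frac{2\alpha n^2}{27}.$$
Thus $T\ge\alpha n^2/81$.
\end{proof}

\begin{Rem}
For a standard algorithm, all boundaries lie in $P(M)$, so the condition $v_1(M)=\dots=v_p(M)$ can be dropped from the definition of $S$. In this case the lower bound holds under a weaker hypothesis than symmetry: it is enough that the \emph{sum} of the players' values be independent of their order.
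\end{Rem}

\begin{Rem}
The hypothesis that the whole cake is shared cannot be removed. If the leftover may be thrown away, Step~\ref{a1} of \texttt{AristoHalving} gives exactly $1/n$ to everyone. This is symmetric and uses $\bigO(n\log n)$ queries.
\end{Rem}

\section{Conclusion}\label{sec:conclusion}

For deterministic standard algorithms which share the whole cake, aristotelian proportional division takes $\Theta(n\log n)$ queries, and symmetric proportional division takes $\Theta(n^2)$ queries. It follows that the factor $n$ of Theorem~\ref{thm:transfer} cannot be replaced by $o(n/\log n)$ for this class of algorithms. This argument does not cover the special case where $f$ is envy-free. Is symmetric envy-free division asymptotically harder than envy-free division?

The count modulo $p$ uses determinism in an essential way. Consider algorithms which may toss coins to choose their queries, but whose values depend neither on the coins nor on the order of the players. Can such an algorithm compute a proportional division with $o(n^2)$ expected queries?

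Finally, we have not tried to optimize the constants $1/81$ and $4/3$ of Theorem~\ref{thm:main}. Does the optimal number of queries, divided by $n^2$, have a limit?

\end{document}
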